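# Relaxation Rates in the Zero-Field SK Spin-Glass: A Universal Bound, and a Threshold in the Paramagnetic Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the magnetisation of the Sherrington-Kirkpatrick paramagnet with Glauber dynamics relaxes exponentially, as closed order parameter equations predict. The couplings are Gaussian, with mean $J_0/N\ge0$ and variance $J^2/N$. We study equilibrium fluctuations in zero field, with $N\to\infty$ taken at fixed time. For every $T>\max(J,J_0)$ we prove that the magnetisation autocorrelation decays like $t^{-3/2}e^{-\gamma t}$ if $J_0<J$, like $t^{-1/2}e^{-\gamma t}$ if $J_0=J$, and like $e^{-\gamma_*t}$, with $\gamma_*<\gamma$, if $J_0>J$. For $J_0=0$ and every $T>0$ we prove that, in any subsequential limit, the dynamic susceptibility is bounded by $1/J$ at all complex frequencies. The non-zero relaxation rates $\omega$ therefore have a density, which is at most $T/(\pi J\omega)$. The constant is optimal.

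## 1 Introduction

The Sherrington-Kirkpatrick (SK) model has a paramagnetic phase, $T>\max(J,J_0)$, whose statics are elementary. Its Glauber dynamics are not. Coolen and Sherrington [1] described them by closed flow equations for the magnetisation and the energy, obtained by assuming equipartitioning on the level sets of these two observables. Near equilibrium their magnetisation decays exponentially, with a relaxation time $\tau_m$ which they calculate for $J_0=0$. Their simulations cover $J_0/J=0,1,2$. The closure was later refined [2], and high-temperature expansions showed that equipartitioning is violated [3].

Other approaches give a continuum of relaxation rates. This was found by linearisation [4], for soft spins [5], and by perturbative and kinetic approximations [6, 7]. Simulations above $T=J$ have instead been fitted by stretched exponentials [8]. The closest work to ours is that of Szamel [9], who derives, for $J_0=0$ and $T\ge J$, a self-consistent single-spin process and identifies the slowest rate with a square-root branch point. As he notes, the derivation rests on steps proved only in related settings [10, 11]. On the rigorous side, a spectral gap for all $T>J$ at $J_0=0$ is established in the preprint [12]. A gap bounds the decay but does not determine its form, and we will not need that result.

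In this paper we ask for which couplings the relaxation time of [1] has a true counterpart, that is, an isolated rate in the spectrum of the magnetisation. Our results concern equilibrium in zero field, with $N\to\infty$ taken before $t\to\infty$.

1. For $J_0=0$ there is no such rate at any temperature. In every subsequential limit the non-zero rates have a density, bounded by $T/(\pi J\omega)$ (Theorem 1). No assumption on replica symmetry is made.
2. In the paramagnetic phase, with $J_0\ge0$, the slowest rate is isolated if and only if $J_0>J$. We obtain the asymptotic decay below, at and above this threshold (Theorem 2). The three values of $J_0$ simulated in [1] belong to three different regimes.

The value $J_0=J$ is where an eigenvalue separates from the spectrum of the coupling matrix [13]. It therefore appears in linear theories and in the spherical model [14]. For Ising spins the dynamics do not decouple into eigenmodes, and the point of Theorem 2 is that the non-linearity does not move the threshold at any temperature in the paramagnetic phase.

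Section 2 proves the single-spin description of [9] and extends it, along subsequences, to all temperatures. The change of measure used there is in the spirit of [10]. Section 3 proves the bound by comparing imaginary parts, an idea familiar from localisation on trees [15]. Section 4 treats the paramagnet.

## 2 Equilibrium Dynamics of the Sherrington-Kirkpatrick Spin-Glass

### 2.1 Definitions

We set $J=1$ and $\beta=1/T$, so that $J_{ij}=J_0/N+z_{ij}/\sqrt N$ with independent standard Gaussians $z_{ij}=z_{ji}$. Each spin is *updated* at the times of its own rate-one Poisson process, when it is redrawn with mean $\tanh\beta h_i$, where $h_i=\sum_{j\ne i}J_{ij}\sigma_j$. The initial state has the Gibbs distribution, and $\mathbb E$ averages over disorder and dynamics. With $m=N^{-1}\sum_i\sigma_i$ we define

$$C_N(t,t')=\frac1N\,\sigma(t)\cdot\sigma(t'),\qquad K_N(t)=N\,\mathbb E[m(0)m(t)] .$$

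If the system is equilibrated in a field $\theta$ which is removed at time zero, then $\beta K_N(t)$ is the derivative of $\mathbb E\,m(t)$ at $\theta=0$.

Until section 4.3 we take $J_0=0$. The law of the process is then invariant under the gauge transformations $\sigma_i\to\epsilon_i\sigma_i$, $z_{ij}\to\epsilon_i\epsilon_jz_{ij}$, with $\epsilon_i=\pm1$. Hence $K_N(t)=\mathbb E\,C_N(t,0)$.

An update changes $C_N$ by at most $2/N$. The kernels $C_N$ are therefore tight for locally uniform convergence, with Lipschitz limits. By a *limit* we mean a limit in law along a subsequence.

If $B(t)=\int e^{-\omega t}\nu_B(d\omega)$ for a finite positive measure on $[0,\infty)$, we call $\nu_B$ the *spectrum* of $B$ and identify $B$ with the kernel $B(|t-t'|)$. Its *susceptibility* is

$$g_B(s)=\beta\int\frac{\omega}{s+\omega}\,\nu_B(d\omega)=\beta\,[B(0)-s\hat B(s)],\qquad s\in\mathbb C\setminus(-\infty,0],$$

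where the hat denotes the Laplace transform.

### 2.2 The Single-Spin Process

Let $B$ be a positive semi-definite kernel and $y$ a real number. Let $\xi$ be a centred Gaussian process with covariance $B$. A spin $\varsigma$ starts, independently of $\xi$, with mean $\tanh\beta y$. It is updated at rate one in the field

$$h(t)=y+\xi(t)+\beta\varsigma(t^-)B(t,t)-\beta\sum_{u<t}[\varsigma(u)-\varsigma(u^-)]\,B(t,u).\tag{1}$$

We write $\Phi[B,y](t,t')=\mathbb E\,\varsigma(t)\varsigma(t')$, and $\|\cdot\|_t$ for the supremum over $[0,t]^2$.

**Lemma 1.** *For each $t_0$ there is a constant $c=c(\beta,t_0)$ such that, for $t\le t_0$,*

$$\|\Phi[B,y]-\Phi[B',y']\|_t\le c|y-y'|+c\int_0^t\|B-B'\|_u\,du .$$

*Proof.* Given updates at $t_1<\dots<t_n\le t$, each of the $2^{n+1}$ spin histories has probability

$$\frac{e^{\beta y\varsigma(0)}}{2\cosh\beta y}\;\mathbb E_\xi\prod_{k=1}^n\frac{1+\varsigma(t_k)\tanh\beta h(t_k)}2 .\tag{2}$$

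The product has bounded first and second partial derivatives in the $h(t_k)$. By Gaussian interpolation, (2) changes by at most a constant times $(n+1)|y-y'|+n^2\|B-B'\|_{t_n}$. The probability of $n\ge1$ updates with $t_n\in du$ is $e^{-t}u^{n-1}du/(n-1)!$. Summing over $n$ gives the result. ∎

### 2.3 The Local Field

We write $C^u(t,t')=C(u+t,u+t')$.

**Lemma 2.** *Let $T>0$ and let $C$ be a limit of $C_N$. There are random variables $q\in[0,1]$ and $y$, jointly distributed with $C$, such that $C-q$ is positive semi-definite and*

$$C=\mathbb E\big[\,\Phi[C-q,y]\ \big|\ C\,\big].\tag{3}$$

*For each $u\ge0$, the triple $(C^u,q,y)$ has the same law as $(C,q,y)$. For $T>1$ we may take $q=y=0$.*

*Proof.* Call the last spin $\varsigma$, the vector of the other spins $\sigma$, and the vector of couplings between them $z/\sqrt N$. Fix a time horizon $t_0$, and let $\mathbb P$ be the true law.

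We compare $\mathbb P$ with a law $\mathbb Q$ under which the disorder is unchanged but the two parts are decoupled. Under $\mathbb Q$, $\sigma$ follows the stationary dynamics of the cavity system, with Gibbs average $\langle\cdot\rangle$ and local fields $h_j$. The spin $\varsigma$ is drawn uniformly at time zero and at each of its updates. The symbol $\simeq$ means that the difference tends to zero in $\mathbb Q$-probability.

*The frozen directions.* For $T\le1$, let $\Pi$ project on the eigenvectors of $\langle\sigma\sigma^{\mathsf T}\rangle/N$ with eigenvalue at least $N^{-1/2}$. This matrix has trace at most one, so $\operatorname{rank}\Pi\le N^{1/2}$. For $T>1$ take $\Pi=0$. In both cases, with $\Pi^\perp=1-\Pi$ and two replicas $\sigma,\sigma'$,

$$\mathbb E\,\big\langle(\sigma\cdot\Pi^\perp\sigma'/N)^2\big\rangle\to0 .\tag{4}$$

For $T\le1$ the left-hand side is a sum of squares of eigenvalues below $N^{-1/2}$. For $T>1$ we use the theorem of [16] that $N^{-1}\mathbb E\log Z\to\log2+\beta^2/4$ for $\beta<1$. By convexity the $\beta$-derivatives converge locally uniformly, and Gaussian integration by parts turns this into (4). Now put

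$$q_N=\frac{|\Pi\sigma(0)|^2}N,\qquad y_N=\frac{z\cdot\Pi\sigma(0)}{\sqrt N},\qquad B_N(t,t')=\frac{\sigma(t)\cdot\Pi^\perp\sigma(t')}N .$$

*Two martingales.* Summing over the updates $u\le t$ of spin $j$, define

$$M_j(t)=\sum_u[\sigma_j(u)-\tanh\beta h_j(u)],\qquad V_j(t)=\sum_u\cosh^{-2}\beta h_j(u).$$

Define $\tilde M_j$ like $M_j$, with $\sigma_j(u^-)$ in place of $\sigma_j(u)$. Under $\mathbb Q$, given the disorder, the $M_j$ are orthogonal martingales whose variances grow at rate at most one. By reversibility the increments of the $\tilde M_j$ have the same property in reversed time. Moreover $M(t)-\tilde M(t)=\sigma(t)-\sigma(0)$.

Use $M$ for increments after time $t$ and $\tilde M$ for increments before it. For $u_1<u_2$ we find

$$N^{-1}\sigma(t)\cdot[M(u_2)-M(u_1)]\simeq C_N(t,u_2\wedge t)-C_N(t,u_1\wedge t).\tag{5}$$

Also $\mathbb E|\Pi M(t)|^2\le tN^{1/2}$, and likewise for $\tilde M$. Hence

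$$N^{-1}|\Pi(\sigma(t)-\sigma(0))|^2\simeq0 .\tag{6}$$

It follows that $B_N\simeq C_N-q_N$. This holds uniformly on $[0,t_0]^2$, since both sides are asymptotically equicontinuous.

*The density.* Let $\phi(t)=z\cdot\sigma(t)/\sqrt N$ and $W=\langle2\cosh\beta\phi\rangle\ge2$. If $t_1,\dots,t_n$ are the updates of $\varsigma$, then

$$D:=\frac{d\mathbb P}{d\mathbb Q}=\frac{2e^{\beta\varsigma(0)\phi(0)}}{W}\,e^{\mathcal L}\prod_k[1+\varsigma(t_k)\tanh\beta\phi(t_k)],$$

$$\mathcal L=\sum_j\sum_{\text{updates }u\text{ of }j}\Big[\beta\delta_j\sigma_j(u)-\log\frac{\cosh\beta(h_j+\delta_j)}{\cosh\beta h_j}\Big],\qquad\delta_j=\frac{z_j\varsigma(u)}{\sqrt N}.\tag{7}$$

Put $X=\int_0^{t_0}\varsigma\,dM$. Convexity gives $\mathcal L\le\beta z\cdot X/\sqrt N$, and Taylor expansion gives

$$\mathcal L\simeq\frac{\beta z\cdot X}{\sqrt N}-\frac{\beta^2}{2N}\sum_jz_j^2V_j(t_0)\simeq\frac{\beta z\cdot X}{\sqrt N}-\frac{\beta^2|X|^2}{2N}.$$

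In the last step we used that $z$ is independent of the $V_j$. We also used that the $X_j^2-V_j$, as functions of the horizon, are orthogonal martingales with bounded variances. As in (6), $|\Pi X|^2/N\simeq0$.

Let $\bar W\ge2$ be the average of $W$ over $\Pi^\perp z$. The Gaussian Poincaré inequality bounds $\mathbb E(W-\bar W)^2$ by

$$4\beta^2\,\mathbb E\big\langle\sinh\beta\phi(\sigma)\,\sinh\beta\phi(\sigma')\;\sigma\cdot\Pi^\perp\sigma'/N\big\rangle,$$

which tends to zero by (4) and the Cauchy-Schwarz inequality.

Now set

$$v=\beta\,\Pi^\perp[\varsigma(0)\sigma(0)+X]/\sqrt N,\qquad\xi(t)=\sigma(t)\cdot\Pi^\perp(z-v)/\sqrt N,$$

and define $h(t)$ by (1) with this $\xi$ and with $B_N,y_N$. Apply (5) on each interval on which $\varsigma$ is constant; this is allowed because $\varsigma$ is independent of $\sigma$ under $\mathbb Q$. Together with (6) it gives $\phi(t_k)\simeq h(t_k)$ and $|v|^2\simeq\beta^2[B_N(0,0)+|X|^2/N]$. Therefore $D\simeq\tilde D$, where

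$$\tilde D=\frac{2e^{\beta^2B_N(0,0)/2}}{\bar W}\;e^{\beta\varsigma(0)y_N}\,e^{z\cdot v-|v|^2/2}\prod_k[1+\varsigma(t_k)\tanh\beta h(t_k)].$$

Let $n_j$ count the updates of spin $j$, and let $\mathcal A=\{\sum_jn_j^2\le c_0N\}$. For large $c_0$ this event has probability tending to one under both laws. On $\mathcal A$ we have $|X|^2\le4c_0N$, so integration over $z$ shows that $D1_{\mathcal A}$ and $\tilde D1_{\mathcal A}$ are bounded in $L^2(\mathbb Q)$. Thus $\mathbb P$ and $\tilde D1_{\mathcal A}\mathbb Q$ differ by $o(1)$ in total variation. Furthermore, tightness and convergence in probability carry over from $\mathbb Q$ to $\mathbb P$.

*Self-consistency.* Work under $\tilde D1_{\mathcal A}\mathbb Q$. Fix the cavity disorder, the cavity trajectory and $\Pi z$, and integrate over $\Pi^\perp z$. The factor $e^{z\cdot v-|v|^2/2}$ makes $\xi$ centred Gaussian with covariance $B_N$. The conditional law of $\varsigma$ is therefore exactly (2), with parameters $B_N,y_N$.

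Up to $1/N$, the kernel $C_N$ is a function of the cavity trajectory. Hence, for bounded Lipschitz $F$ and under $\mathbb P$,

$$\mathbb E[F(C_N)\,\varsigma(t)\varsigma(t')]=\mathbb E[F(C_N)\,\Phi[B_N,y_N](t,t')]+o(1).$$

By exchangeability of the spins the left-hand side equals $\mathbb E[F(C_N)C_N(t,t')]$. Take a joint limit $(C,q,y)$ of $(C_N,q_N,y_N)$. Lemma 1 then gives (3).

Finally, $\mathbb P$ is stationary, and by (6) replacing $\sigma(0)$ with $\sigma(u)$ changes $q_N$ and $y_N$ by $o(1)$ in probability. This gives the equality in law. ∎

### 2.4 Existence of the Spectrum

Stationarity in law does not by itself make a random kernel depend only on $t-t'$. This needs a further argument.

**Lemma 3.** *Almost surely, $C$ has a spectrum $\nu$. It is a probability measure, with $\nu\ne\delta_0$ and $\nu(\{0\})\ge q$.*

*Proof.* Let $f=f(q,y)$ be bounded. Since $C^u$ is a function of $C$, the variable $\mathbb E[f|C^u]$ is an orthogonal projection of $\mathbb E[f|C]$. By Lemma 2 they have the same norm, so they coincide. The conditional laws of $(q,y)$ given $C$ and given $C^u$ are thus one and the same measure $\rho$.

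Both $C$ and $C^u$ now solve $C=\int\Phi[C-q,y]\,\rho(dq,dy)$. Lemma 1 and Gronwall's inequality give $C^u=C$. As this holds for every limit, $C_N(u+t,u+t')-C_N(t,t')\to0$ in probability.

Next run $n$ conditionally independent trajectories $\sigma^a$ from a common Gibbs sample. For $a\ne b$, the reversal of $\sigma^a$ followed by $\sigma^b$ is a stationary trajectory. So $\sigma^a(t)\cdot\sigma^b(t')/N$ agrees, up to $o(1)$, with the autocorrelation at lag $t+t'$ of either trajectory. Expand $|\sum_a\sum_ic_i\sigma^a(t_i)|^2\ge0$, and let first $N$ and then $n$ tend to infinity. This gives

$$\sum_{i,j}c_ic_j\,C(t_i+t_j)\ge0 .$$

By the Bernstein-Widder theorem, a bounded continuous function with this property is the Laplace transform of a positive measure on $[0,\infty)$.

Averaging the positive semi-definite kernel $C-q$ over $[0,L]^2$, with $L\to\infty$, gives $\nu(\{0\})\ge q$. The single spin flips with positive probability, so (3) excludes $C\equiv1$. ∎

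## 3 The Spectrum at Arbitrary Temperature

### 3.1 A Markov Representation

Suppose first that $B(t)=\sum_ab_a^2e^{-\omega_at}$ is a finite sum. As in [9], we realise (1) as $h=y+\sum_ab_ax_a$, with

$$dx_a=-\omega_a\eta_a\,dt+\sqrt{2\omega_a}\,dw_a,\qquad\eta_a=x_a-\beta b_a\varsigma .$$

Here the $w_a$ are independent Brownian motions. The $\eta_a(0)$ are independent standard Gaussians, independent of $\varsigma(0)$. Solving for $\eta_a$ reproduces (1).

The pair $(\varsigma,x)$ is a stationary reversible Markov process, with weight proportional to $\exp(-|x|^2/2+\beta\varsigma h)$. Let $(\cdot,\cdot)$ be the corresponding inner product. The generator is $-A$, with

$$A=A_0+P .$$

Here $A_0\ge0$ is the Ornstein-Uhlenbeck operator in $\eta$ at fixed $\varsigma$, so that $A_0\eta_a=\omega_a\eta_a$ and $A_0\varsigma=0$. The update term $P=1-\mathbb E[\,\cdot\,|x]$ is an orthogonal projection, and $Px_a=0$. In particular $\Phi[B,y](t)=(\varsigma,e^{-tA}\varsigma)$ has a spectrum.

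A general spectrum $\nu_B$ is a weak limit of finitely supported ones. By Lemma 1, $\Phi[B,y]$ then still has a spectrum, and the susceptibilities converge on the slit plane.

### 3.2 An AT Inequality at Complex Frequencies

**Lemma 4.** *Let $B$ have a spectrum, and let $g_\Phi$ be the susceptibility of $\Phi[B,y]$. For $\operatorname{Im}s>0$,*

$$-\operatorname{Im}g_\Phi(s)\ \ge\ |g_\Phi(s)|^2\,\big(-\operatorname{Im}g_B(s)\big).$$

*Proof.* It suffices to treat finite sums. Let $f=(s+A)^{-1}\varsigma$. Then $g_\Phi=\beta[1-s(\varsigma,f)]$ and $-\operatorname{Im}g_\Phi=\beta\,\operatorname{Im}s\,(f,Af)$.

Pair the equation $(s+A)f=\varsigma$ with $x_a=\eta_a+\beta b_a\varsigma$. Since $Ax_a=\omega_a\eta_a$ and $(x_a,\varsigma)=\beta b_a$, we obtain

$$(s+\omega_a)(\eta_a,f)=\beta b_a[1-s(\varsigma,f)]=b_a\,g_\Phi .$$

The $\eta_a$ are orthonormal eigenfunctions of $A_0$, so

$$(f,Af)\ge(f,A_0f)\ge\sum_a\omega_a|(\eta_a,f)|^2=|g_\Phi|^2\sum_a\frac{b_a^2\,\omega_a}{|s+\omega_a|^2}.$$

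Multiplying by $\beta\operatorname{Im}s$ gives the claim. ∎

**Theorem 1.** *Let $J_0=0$ and $T>0$, and let $C$ be any limit of $C_N$. Almost surely its spectrum $\nu$ and susceptibility $g$ satisfy*

$$|g(s)|\le1\quad\text{on }\mathbb C\setminus(-\infty,0],\qquad\qquad\nu(d\omega)\le\frac{T}{\pi}\,\frac{d\omega}{\omega}\quad\text{on }(0,\infty),$$

*and $\nu$ has positive mass on $(0,\infty)$. In particular $0\le C(t)-C(t')\le(T/\pi)\log(t'/t)$ for $0<t<t'$.*

*Proof.* By Lemma 3, $C-q$ has the spectrum $\nu-q\delta_0$, and its susceptibility is again $g$. Let $g_{q,y}$ be the susceptibility of $\Phi[C-q,y]$. Equation (3) says that $g=\mathbb E[g_{q,y}|C]$.

Average Lemma 4 over $(q,y)$ and divide by $-\operatorname{Im}g$, which is positive because $\nu\ne\delta_0$. For $\operatorname{Im}s>0$ we get

$$|g(s)|^2\le\mathbb E\big[\,|g_{q,y}(s)|^2\ \big|\ C\,\big]\le1 .\tag{8}$$

Conjugation and continuity extend the bound to the slit plane. Stieltjes inversion gives $\beta\omega\,\nu(d\omega)\le d\omega/\pi$. The last assertion follows from $\int_0^\infty(e^{-\omega t}-e^{-\omega t'})\,d\omega/\omega=\log(t'/t)$. ∎

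The de Almeida-Thouless (AT) condition [17] requires the mean square of the static local susceptibilities to be at most one. Inequality (8) has the same form, at every complex frequency.

## 4 The Paramagnetic Phase

From now on $\beta<1$. Equation (3) reduces to $C=\Phi[C,0]$, which by Lemma 1 has only one solution. Hence $C_N$ converges in probability, along the full sequence, to a non-random $C$.

### 4.1 The Memory Function

With $Z$ a standard Gaussian, let

$$\kappa=1-\mathbb E\tanh(\beta^2+\beta Z).$$

This is the rate $\tau_m^{-1}$ found in [1] for $T>1$. The next lemma shows that what remains of the self-consistency, once the linear terms are extracted, involves only rates at least twice the slowest one.

**Lemma 5.** *Let $B(0)=1$, let $\nu_B$ be supported in $[\gamma_B,\infty)$ with $\gamma_B\ge0$, and let $g_\Phi$ be the susceptibility of $\Phi[B,0]$. Then*

$$\frac{\beta}{g_\Phi(s)}=1+\beta^2-\beta g_B(s)+s\,\ell(s),\qquad\ell(s)=\ell_\infty+\int_{[2\gamma_B,\infty)}\frac{\Lambda(d\omega)}{s+\omega},\tag{9}$$

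*where $\Lambda$ is a positive measure and $\ell_\infty\ge1/\kappa$. For real $s>-2\gamma_B$,*

$$\ell(s)\le3+\int_0^\infty e^{-st}B(t)^2\,dt .\tag{10}$$

*Proof.* Let $B$ be a finite sum. We work with functions that are odd under $(\varsigma,x)\to(-\varsigma,-x)$, a class preserved by $A_0$ and $P$. Grade them by their Hermite degree in $\eta$. Degree zero is spanned by $\varsigma$, and degree one by the $\eta_a$. Let $Q$ project on degrees two and higher, so that $A_0\ge2\gamma_B$ on its range.

Put $R=(s+A_0)^{-1}$ and $p=P\varsigma$. Since $Z=\varsigma h-\beta$ is a standard Gaussian, $(p,p)=1-\mathbb E\,\varsigma\tanh\beta h=\kappa$. From $Px_a=0$ we get $P\eta_a=-\beta b_ap$. Therefore

$$1+PRP=S+\big[s^{-1}+\beta^2\hat B(s)\big]\,p\otimes p,\qquad S=1+PQRP .$$

For $s>0$ we have $(s+A)^{-1}=R-RP(1+PRP)^{-1}PR$ and $R\varsigma=\varsigma/s$. These give $sg_\Phi/\beta=(p,(1+PRP)^{-1}p)$. The formula for a rank-one perturbation now yields the identity in (9), with

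$$\ell(s)=1/(p,S^{-1}p).$$

The operator $S$ is analytic in $s$ off $(-\infty,-2\gamma_B]$. The number $(f,Sf)$ is $(f,f)$ plus a positive combination of the numbers $(s+\omega)^{-1}$ with $\omega\ge2\gamma_B$. These lie, together with $1$, in a sector of angle less than $\pi$. So $S$ is invertible and $\ell$ is analytic on this domain. Moreover $\ell>0$ on $(-2\gamma_B,\infty)$, and $\operatorname{Im}\ell\le0$ in the upper half-plane. These properties characterise the Stieltjes functions of the form (9) [18]. Letting $s\to\infty$ gives $\ell_\infty=1/\kappa$.

For (10) take $\psi=\varsigma\exp(-\beta Z-\beta^2/2)$. It is proportional to $\varsigma e^{-\beta\varsigma h}$, so $\mathbb E[\psi|x]=0$ and $P\psi=\psi$. Hence $(\psi,p)=(\psi,\varsigma)=1$, and the Cauchy-Schwarz inequality gives $\ell(s)\le(\psi,S\psi)$. Gaussian integration gives

$$(\psi,\psi)=e^{\beta^2}\le3,\qquad(\psi,Qe^{-tA_0}\psi)=e^{\beta^2B(t)}-1-\beta^2B(t)\le B(t)^2,$$

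which proves (10).

For general $B$, approximate $\nu_B$ by finitely supported probability measures on $[\gamma_B,\infty)$. The identity in (9) forces the functions $\ell$ to converge on $(0,\infty)$. Their representation makes them locally bounded off $(-\infty,-2\gamma_B]$. By Vitali's theorem they converge there to a function of the same form, with $\ell_\infty\ge1/\kappa$. The bound (10) survives by dominated convergence. ∎

### 4.2 The Edge of the Spectrum

Let $\gamma$ be the bottom of the support of $\nu$.

**Lemma 6.** *For $T>1$ we have $\gamma>0$.*

*Proof.* Let $q_*=C(\infty)$, so that $q_*<1$. Apply (9) and (10) with $B=C$ and let $s\downarrow0$. This gives $(1-q_*)^{-1}\le1+\beta^2q_*+q_*^2$, which forces $q_*=0$.

Define $C^{(0)}(t)=e^{-t}$ and $C^{(n+1)}=\Phi[C^{(n)},0]$, with susceptibilities $g_n$ and integrals $I_n=\int_0^\infty C^{(n)}dt$. By Lemma 1, $C^{(n)}\to C$ locally uniformly. Since $\beta/g_{n+1}\ge1+s\hat C^{(n+1)}$ for $s>0$, Lemma 5 gives

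$$I_{n+1}\le\beta^2I_n+3+\int_0^\infty(C^{(n)})^2dt .$$

So every $I_n$ is finite. Choose $\varepsilon<1-\beta^2$, and $t_1$ with $C(t_1)<\varepsilon$. For large $n$ the last integral is at most $t_1+\varepsilon I_n$. Hence $I=\sup_nI_n$ is finite.

Put $\gamma_0=(1-\beta)^2/(3+I)$. We claim that $C^{(n)}$ has its spectrum in $[\gamma_0,\infty)$ and that $g_n\le1$ on $(-\gamma_0,0]$. This holds for $n=0$, where $g_0=\beta/(1+s)$.

Assume it for $n$, and let $-\gamma_0<s\le0$. Then $e^{-st}C^{(n)}(t)\le1$, so (10) gives $\ell(s)\le3+I$. The right-hand side of the identity in (9) is thus analytic at $s$, and at least

$$1+\beta^2-\beta-(1-\beta)^2=\beta .$$

So $g_{n+1}$ continues analytically across $(-\gamma_0,0]$, with values in $(0,1]$. By Stieltjes inversion the spectrum of $C^{(n+1)}$ has no mass in $(0,\gamma_0)$. It has none at $0$ either, since $I_{n+1}<\infty$. This proves the claim, and $n\to\infty$ gives $\gamma\ge\gamma_0$. ∎

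For $B=C$, equation (9) becomes

$$g(s)+\frac1{g(s)}=\lambda(s),\qquad\lambda(s):=\beta+\frac1\beta+\frac{s\,\ell(s)}\beta .\tag{11}$$

The combination $g+1/g$ also appears in [9]. The additional information here is that $\lambda$ is analytic off $(-\infty,-2\gamma]$, and so in a neighbourhood of $-\gamma$. On $(-2\gamma,\infty)$ it is real, with

$$\beta\lambda'(s)=\ell_\infty+\int\frac{\omega\,\Lambda(d\omega)}{(s+\omega)^2}>0 .$$

By Theorem 1 we have $0<g\le1$ on $(-\gamma,\infty)$. So $\lambda(-\gamma)\ge2$, and $g=\frac12(\lambda-\sqrt{\lambda^2-4})$ on that interval. If $\lambda(-\gamma)>2$, this formula would continue $g$ analytically through $-\gamma$ with real values. Then $\nu$ would have no mass near $\gamma$, contrary to the definition of $\gamma$. We conclude that

$$\lambda(-\gamma)=2,\qquad g(-\gamma)=1,\qquad\alpha:=\lambda'(-\gamma)>0 .\tag{12}$$

Thus the bound of Theorem 1 is saturated at the edge of the spectrum, for every $T>1$.

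Now let $\omega\in(\gamma,2\gamma)$ satisfy $|\lambda(-\omega)|<2$. The two roots of (11) lie in opposite half-planes, and $g$ is the lower one when $\operatorname{Im}s>0$. Hence

$$g(-\omega+i0)=\tfrac12\lambda(-\omega)-i\sqrt{1-\tfrac14\lambda(-\omega)^2}.\tag{13}$$

This shows that the constant in Theorem 1 is optimal. Indeed $\gamma\ell(-\gamma)=(1-\beta)^2$ by (12), and $\ell(-\omega)$ is non-decreasing in $\omega$. So on $[\gamma,2\gamma)$,

$$\beta\lambda(-\omega)\le1+\beta^2-(1-\beta)^2\,\omega/\gamma .$$

For $T>2+\sqrt3$ the right-hand side is negative near $2\gamma$, so $\lambda(-\omega)$ has a zero. At that point $g=-i$, and the density of $\nu$ equals $T/(\pi\omega)$.

### 4.3 Ferromagnetic Bias

**Lemma 7.** *Let $T>1$ and $0\le J_0<T$. Then $K_N(t)\to K(t)$ for each $t$, where, with $C$ the correlation function for $J_0=0$,*

$$K(t)=\frac{C(t)}{1-\beta J_0}-\beta J_0\int_0^tC'(t-u)K(u)\,du .\tag{14}$$

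*Proof.* Write $\mu=\sqrt N\,m$. Let $\mathbb P$ be the true law. Now let $\mathbb Q$ be the stationary law of all $N$ spins at $J_0=0$, with Gibbs average $\langle\cdot\rangle$ and with $M_j,V_j$ defined as before.

*The initial state.* Its density with respect to $\mathbb Q$ is $e^{\beta J_0\mu^2/2}/\langle e^{\beta J_0\mu^2/2}\rangle$. By gauge invariance, the disorder average of the $J_0=0$ Gibbs measure is uniform. So $\mathbb E\langle e^{c\mu^2/2}\rangle\le(1-c)^{-1/2}$ for $0\le c<1$. Since the denominator is at least one, $\mu$ has bounded fourth moment under $\mathbb P$.

Apply a random gauge transformation to two replicas. By (4) and the central limit theorem, their values of $\mu$ converge to independent standard Gaussians. With the exponential moment bound, this shows that the denominator tends to $(1-\beta J_0)^{-1/2}$ in probability.

*Discretising the feedback.* Divide $[0,t]$ by points $t_l=l\Delta$. Let $\mathbb P_\Delta$ have the same initial state as $\mathbb P$, but with the ferromagnetic part of every local field held at $J_0\mu(t_l)/\sqrt N$ during $(t_l,t_{l+1}]$.

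Changing a field by $\delta$ costs relative entropy at most $\beta^2\delta^2/2$ per update. Under $\mathbb P$ the Dirichlet form of $\mu$ is at most one, so $\mathbb E[\mu(u)-\mu(t_l)]^2\le2\Delta$ on that interval. The relative entropy of $\mathbb P$ with respect to $\mathbb P_\Delta$ is therefore $O(\Delta+1/N)$.

*The Gaussian limit.* Put $\mu_l=\mu(t_l)$, $U_l=J_0\mu_l$, and

$$Y_l=\frac1{\sqrt N}\sum_j[M_j(t_{l+1})-M_j(t_l)],\qquad v_l=\frac1N\sum_j[V_j(t_{l+1})-V_j(t_l)].$$

Expanding as in (7), we find

$$\frac{d\mathbb P_\Delta}{d\mathbb Q}\simeq\sqrt{1-\beta J_0}\;e^{\beta J_0\mu_0^2/2}\,\exp\sum_l\big(\beta U_lY_l-\tfrac12\beta^2U_l^2v_l\big).\tag{15}$$

Pass to a subsequence along which the $v_l$ converge in law under $\mathbb Q$, and condition on their limits. Apply a random gauge transformation, and use Lindeberg's theorem in the signs. The $\mu_k$ and $Y_l$ become jointly Gaussian and centred. The $\mu_k$ have covariance $C$, and the $Y_l$ are independent with variances $v_l$. By (5),

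$$c_{kl}:=\operatorname{Cov}(\mu_k,Y_l)=C(t_k-t_{l+1})-C(t_k-t_l)\quad\text{for }l<k,$$

and $c_{kl}=0$ for $l\ge k$.

Write $\mu_k$ as a linear combination of $Y_0,\dots,Y_{k-1}$, plus a remainder independent of all the $Y_l$. Given the remainders, $U_l$ is a function of $Y_0,\dots,Y_{l-1}$. The last factor of (15) therefore has conditional mean one, and turns the $Y_l-\beta v_lU_l$ into independent centred Gaussians of variances $v_l$. Under this factor the vector $\mu_k-\beta\sum_lc_{kl}U_l$ is thus centred Gaussian with covariance $C$. The remaining factors of (15) change the variance of its first entry $\mu_0$ to $(1-\beta J_0)^{-1}$.

So (15) has mean one in the limit, and Le Cam's third lemma applies. Under $\mathbb P_\Delta$ the $\mu_k$ converge to a centred Gaussian vector, whose law does not depend on the $v_l$, with

$$\mathbb E\mu_0\mu_k=\frac{C(t_k)}{1-\beta J_0}+\beta J_0\sum_{l<k}c_{kl}\,\mathbb E\mu_0\mu_l .$$

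Since $C'$ is bounded and continuous, this scheme converges to (14) as $\Delta\to0$.

By Pinsker's inequality, any limit law of $(\mu(0),\mu(t))$ under $\mathbb P$ is within $O(\sqrt\Delta)$ of these Gaussian laws in total variation. It is therefore their weak limit, and its covariance is $K(t)$. The fourth moment bound gives $K_N(t)\to K(t)$. ∎

### 4.4 Relaxation Times

**Theorem 2.** *Let $T>1$ and $0\le J_0<T$. Let $\gamma>0$ and $\alpha>0$ be the constants of section 4.2, which depend only on $T$. As $t\to\infty$, the function $K=\lim_NK_N$ behaves as follows.*

*(i) For $J_0<1$,*
$$K(t)\sim\frac{T\sqrt\alpha}{2\sqrt\pi\,\gamma\,(1-J_0)^2}\;t^{-3/2}e^{-\gamma t}.$$

*(ii) For $J_0=1$,*
$$K(t)\sim\frac{T}{\gamma\sqrt{\pi\alpha}}\;t^{-1/2}e^{-\gamma t}.$$

*(iii) For $J_0>1$ there is a unique $\gamma_*\in(0,\gamma)$ with $g(-\gamma_*)=1/J_0$, and*
$$K(t)=\frac{T}{\gamma_*J_0^2\,|g'(-\gamma_*)|}\;e^{-\gamma_*t}+O(e^{-\gamma t}).$$

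*The rates satisfy $\gamma\le\kappa(1-\beta)^2$ and $\gamma_*\le\kappa(1-\beta J_0)(1-\beta/J_0)$.*

*Proof.* By reversibility each $K_N$ has a spectrum. So does the continuous limit $K$; call it $\nu_K$. The Laplace transform of (14) is $\hat K=\hat C/[(1-\beta J_0)(1-J_0g)]$, which rearranges to

$$g_K(s)=\frac{g(s)}{1-J_0\,g(s)} .\tag{16}$$

Since $g_K(0^+)=\beta K(0)$, there is no atom at zero.

As $s$ runs from $-\gamma$ to $0$, the function $g$ decreases strictly from $1$ to $\beta$, by (12). For $J_0\le1$, (16) is therefore analytic on $(-\gamma,0]$, and $\nu_K$ has no mass below $\gamma$. For $1<J_0<T$ it has exactly one pole in this interval, a simple one at $-\gamma_*$. Its residue $1/(J_0^2|g'(-\gamma_*)|)$ equals $\beta\gamma_*\nu_K(\{\gamma_*\})$. This proves (iii).

Let $J_0\le1$. By (11) and (12), $1-g(s)\sim\sqrt{\alpha(s+\gamma)}$ as $s\downarrow-\gamma$. So $(s+\gamma)g_K(s)\to0$, and there is no atom at $\gamma$. By (13) and (16), on an interval to the right of $\gamma$ the measure $\nu_K$ has the density

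$$\frac{T}{\pi\omega}\;\frac{\sqrt{1-\lambda(-\omega)^2/4}}{1-J_0\lambda(-\omega)+J_0^2}.$$

As $\omega\downarrow\gamma$, the square root is asymptotic to $\sqrt{\alpha(\omega-\gamma)}$. The denominator tends to $(1-J_0)^2$ if $J_0<1$, and is asymptotic to $\alpha(\omega-\gamma)$ if $J_0=1$. Integration against $e^{-\omega t}$ gives (i) and (ii).

Finally, insert $g=1$ and $g=1/J_0$ into (11):

$$\gamma\,\ell(-\gamma)=(1-\beta)^2,\qquad\gamma_*\,\ell(-\gamma_*)=(1-\beta J_0)(1-\beta/J_0).$$

The bounds on the rates follow from $\ell\ge1/\kappa$. ∎

### 4.5 Comparison with Closed Flow Equations

Take any closed, autonomous, differentiable flow for finitely many order parameters, one of which is $m$. Linearised about a fixed point, it gives for $m(t)$ an *exponential polynomial*: a finite sum of terms $t^ke^{-\omega t}$, with $\omega$ possibly complex. The true linear relaxation is $\beta K(t)$.

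**Corollary.** *Let $K$ be a subsequential limit of $K_N$. If $J_0=0$ and $T>0$, or if $J_0\ge0$ and $T>\max(1,J_0)$, then $K$ is not an exponential polynomial on any time interval. If $0\le J_0\le1<T$, it is not even asymptotic to one.*

*Proof.* The function $K$ is analytic for $t>0$. Agreement on an interval would therefore make $\hat K$ rational, and the spectrum of $K$ finitely supported. But this spectrum has a non-zero absolutely continuous part. For $J_0=0$ this follows from Theorem 1 and $K=\mathbb EC$, and in the paramagnet from (13) and (16).

For the second statement, note that an exponential polynomial which tends to zero does so exponentially fast. By Theorem 2, $e^{\gamma t}K(t)$ tends to zero as a power. ∎

Retaining $J_0$ in the linearisation of [1] gives the rate $\kappa(1-\beta J_0)$. For $J_0>1$ the predicted exponential form is asymptotically correct. By Theorem 2, however, the true relaxation time exceeds the predicted one by a factor of at least $(1-\beta/J_0)^{-1}$. For $J_0=0$ the true time $1/\gamma$ exceeds $\tau_m$ by a factor of at least $(1-\beta)^{-2}$.

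## 5 Discussion

We have shown that the zero-field SK paramagnet is divided, along the line $J_0=J$, by a transition in the form of its relaxation. Two facts locate this line. The AT-type inequality (8) prevents the susceptibility from exceeding $1/J$, so a weaker ferromagnetic feedback cannot create a pole. The memory function is analytic out to twice the slowest rate, which forces the susceptibility to reach $1/J$ at the edge of the continuum, so any stronger feedback does create one. The first fact holds at all temperatures for $J_0=0$. It implies that at most a fraction $T/(\pi J)$ of the spin autocorrelation can decay during one unit of $\log t$.

Theorem 2 also confirms the branch point proposed in [9]. It shows that, for heat-bath dynamics at $N=\infty$, the stretched exponentials of [8] can describe only intermediate times.

Several questions remain open. For $T\le J$ we have not shown that the limit of $C_N$ is unique or non-random, and Theorem 1 is stated for every limit for that reason. The constants $\gamma$ and $\alpha$ are determined by the single-spin process but are not given in closed form. We do not claim that $\gamma$ is the limit of the finite-$N$ spectral gap. Non-zero external fields, the ferromagnetic phase and the second relaxation time of [1], that of the energy, have not been treated.
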